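# A NEWTON-TYPE ALGORITHM YIELDING AN EXACT SOLUTION OF THE $P_0$-LCP, WITH BOUNDS IN TERMS OF THE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Zhang and Han proved finite termination of a Newton-type algorithm for the $P_0$ linear complementarity problem ($P_0$-LCP) under two hypotheses: the solution set is nonempty and bounded, and all generalized Jacobians at solutions are nonsingular. We give an algorithm that needs only the first hypothesis, and bound its work in terms of the order $n$ and the rank $r$ of the matrix. Given a rank factorization, a deterministic version uses at most $C(r)\,n\log n$ arithmetic operations, and a randomized version uses $O(r^3n\log n)+(2r)^{O(r)}\log n$ in expectation. For a solvable problem with a sufficient matrix and $\ell$-bit integer data, the expected bit cost is $\mathrm{poly}(n,\ell)+(2r\ell)^{O(\sqrt r)}\log n$. For general $P_0$-matrices, no bound of this type holds without boundedness of the solution set, unless FPT = W[1].

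*Mathematics subject classification:* 90C33, 65K10, 68Q25.

*Key words:* $P_0$ linear complementarity problem, Nonsmooth Newton step, Finite termination, Fixed-parameter tractability.

## 1. Introduction

A complementarity problem can be written as a system of nonsmooth equations. Nonsmooth Newton methods linearize this system by means of a generalized Jacobian [9], while smoothing Newton methods work with differentiable approximations of it [2, 16]. In the linear case the system is piecewise affine, so a Newton step taken on a suitable nonsingular piece lands exactly on a solution.

Several finite termination results rest on this fact. Fischer and Kanzow [9] proved one-step termination near a regular solution. Huang, Zhang and Han [11, Theorem 3.6] obtained a global result for $P_0$-matrices. They assume that the solution set is nonempty and bounded, and that every generalized Jacobian at every solution is nonsingular. The latter condition excludes nonisolated solutions, and their theorem does not estimate the number of steps. Sun and Huang [17] obtained finite termination without nonsingularity for the smaller class of sufficient matrices. For that class, interior-point methods have explicit bounds [13], recently improved in [6, 14], but these depend on a handicap parameter that can be exponentially large. The combinatorial bounds of [18] for $P$-matrices are exponential in the order of the matrix.

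The problem studied here is to find $(x,y)\in\mathbb R^n\times\mathbb R^n$ with
$$x\ge0,\qquad y=Mx+q\ge0,\qquad x^Ty=0,\tag{1.1}$$
where $n\ge2$ and $M$ is a $P_0$-matrix, that is, its principal minors are nonnegative. Put $r:=\max\{1,\operatorname{rank}M\}$. Enumeration of supports solves (1.1) with $n^{O(r)}$ linear programs. We show that, if the solution set is nonempty and bounded, an exact solution can be found in $O(r\log n)$ iterations, each costing $O(n)$ operations for fixed $r$. Neither nonsingularity nor strict complementarity is assumed, and the bound does not depend on the entries of $M$ and $q$. For solvable problems with sufficient matrices and integer data, we also obtain an expected bound that is subexponential in $r$ and free of the handicap.

The outer iteration is Clarkson's reweighting scheme [3], in the abstract form of Gärtner, Matoušek, Rüst and Škovroň [10], who applied it to generalized $P$-matrix problems with a fixed number of blocks. It does not apply directly to (1.1): principal subproblems may be unsolvable, and their regularized solutions may have large support. We overcome this by imposing upper bounds of different orders of magnitude, and showing that at most $r$ of the variables at their bounds affect any sign. Artificial bounds for the $P_0$-LCP appear in [2], and lexicographic perturbation is classical [4]. For sufficient matrices we use a recursion that deletes a random index, as in the subexponential algorithms for linear programming [12, 15]. Their analysis relies on an objective function, whose role is taken here by Lemma 3.5.

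Section 2 describes the algorithms, and Section 3 proves finite termination and the bounds. Section 4 gives two examples, the second of which shows why boundedness is needed.

We use the following notation. Let $N:=\{1,\dots,n\}$, and let $S$ be the solution set of (1.1). Index sets as subscripts select subvectors and submatrices, and the empty matrix has determinant one. The vector $e_i$ is the $i$th unit vector, and $z\circ z'$ is the componentwise product. A matrix $A$ is *column sufficient* if $z\circ Az\le0$ implies $z\circ Az=0$, *row sufficient* if $A^T$ is column sufficient, and *sufficient* if it is both. We write $M=UV^T$ with $U,V\in\mathbb R^{n\times r}$, and denote the rows of $U$ and $V$ by $u_i^T$ and $v_i^T$. Gaussian elimination gives such a factorization in $O(n^2r)$ operations.

## 2. Algorithm Description

We shall use two standard facts from [4].

**(F1)** If $M$ is a $P_0$-matrix and $\varepsilon>0$, then $M+\varepsilon I$ is a $P$-matrix. For a $P$-matrix $A$, $z\circ Az\le0$ implies $z=0$, and $\mathrm{LCP}(A,b)$ has a unique solution, which is continuous in $b$.

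**(F2)** Sufficient matrices are $P_0$-matrices, and their principal submatrices are sufficient. If $A$ is row sufficient and some $x\ge0$ satisfies $Ax+b\ge0$, then $\mathrm{LCP}(A,b)$ is solvable.

For $\tau\in(0,1)$ put $q_i(\tau):=q_i+\tau^i$. With a working set $H\subseteq N$ we associate the nonsmooth system
$$y=Mx+q(\tau),\qquad x_i=0\ \ (i\notin H),\qquad \min\{x_i,\max\{x_i-\tau^{-i},y_i\}\}=0\ \ (i\in H).\tag{2.1}$$
The last equation says that $0\le x_i\le\tau^{-i}$, that $y_i\ge0$ if $x_i<\tau^{-i}$, and that $y_i\le0$ if $x_i>0$.

A *pair* $(B,W)$ consists of disjoint subsets of $N$ with $\det M_{BB}\neq0$. In particular $|B|\le r$. A Newton step on the corresponding affine piece of (2.1) gives the *Newton point*
$$x_j=\tau^{-j}\ \ (j\in W),\qquad x_B=-M_{BB}^{-1}\big(q_B(\tau)+M_{BW}x_W\big),\qquad x_j=0\ \ (j\notin B\cup W),\tag{2.2}$$
with $y=Mx+q(\tau)$. The *test functions* of the pair are
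$$x_i\ \text{ and }\ \tau^{-i}-x_i\quad(i\in B),\qquad\qquad y_i\quad(i\notin B).$$
They are Laurent polynomials in $\tau$, and none of them is zero. Indeed, $y_i$ contains the term $\tau^i$, while the coefficients of $\tau^j$, $j\in B$, in $x_i$ form a row of $-M_{BB}^{-1}$.

We write $g\succ0$ if $g(\tau)>0$ for all small $\tau>0$. This is decided by the coefficient of lowest degree, so no numerical value of $\tau$ is needed. A pair is *admissible* if $0\prec x_i\prec\tau^{-i}$ for $i\in B$ and $y_i\prec0$ for $i\in W$. It *solves* $H$ if, in addition, $B\cup W\subseteq H$ and $y_i\succ0$ for $i\in H\setminus(B\cup W)$.

**Lemma 2.1.** *Let $M$ be a $P_0$-matrix. The following hold for all sufficiently small $\tau>0$.*

(i) *Let $B,W$ be disjoint, and let $x$ vanish outside $B\cup W$ and satisfy $x_j=\tau^{-j}$ on $W$. If $(Mx+q(\tau))_B=0$, then $M_{BB}$ is nonsingular.*

(ii) *Each $H\subseteq N$ is solved by exactly one pair, and the Newton point of that pair is the only solution of (2.1).*

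*Proof.* (i) For each singular $M_{BB}$ fix $z\ne0$ with $z^TM_{BB}=0$. The equation in (i) implies
$$z^Tq_B+\sum_{i\in B}z_i\tau^i+\sum_{j\in W}z^TM_{Bj}\,\tau^{-j}=0.$$
The left side is a nonzero Laurent polynomial. Since there are finitely many choices of $B$ and $W$, only finitely many $\tau$ satisfy such an equation.

(ii) Take $\tau$ so small that (i) holds and all test functions have their limiting signs. System (2.1) is a variational inequality on a compact box, so it has a solution. Given any solution, put $B=\{i:0<x_i<\tau^{-i}\}$ and $W=\{i:x_i=\tau^{-i}\}$. By (i), $(B,W)$ is a pair. Its Newton point is the given solution, and it solves $H$ because no test function vanishes.

Suppose that two different pairs solve $H$. Keep $\tau$ fixed and replace $M$ by $M+\varepsilon I$. For small $\varepsilon>0$ the strict inequalities persist, so the modified system (2.1) has two different solutions. Their difference $z$ satisfies $z\circ(M+\varepsilon I)z\le0$, contrary to (F1). $\square$

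The set $W$ may be large, but most of it can be discarded. Define
$$L_h(W):=\operatorname{span}\{v_j:j\in W,\ j>h\},\qquad W^\circ:=\{h\in W:v_h\notin L_h(W)\}.$$
Downward induction on $h$ gives $L_h(W^\circ)=L_h(W)$. The vectors $v_j$, $j\in W^\circ$, are linearly independent, so $|W^\circ|\le r$. We call a pair *reduced* if $W=W^\circ$.

**Lemma 2.2.** *Corresponding test functions of $(B,W)$ and $(B,W^\circ)$ have the same sign.*

*Proof.* By (2.2) and $M=UV^T$, each test function has the form
$$g(\tau)+\sum_{j\in W}\lambda(v_j)\,\tau^{-j}.$$
Here the linear functional $\lambda$ and the Laurent polynomial $g$ do not depend on $W$, and $g$ has no term $\tau^{-j}$ with $j\notin B$. If $\lambda(v_j)=0$ for all $j\in W$, there is nothing to prove. Otherwise let $h$ be the largest index in $W$ with $\lambda(v_h)\ne0$. Since $\lambda$ vanishes on $L_h(W)$, we have $h\in W^\circ$. Hence replacing $W$ by $W^\circ$ does not change the term of lowest degree. $\square$

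The set of *violated indices* of a reduced pair is
$$J(B,W):=\{h\in N\setminus(B\cup W):\ y_h\prec0,\ \ v_h\notin L_h(W)\}.\tag{2.3}$$

**Lemma 2.3.** *Let $M$ be a $P_0$-matrix and $H\subseteq N$. There is exactly one admissible reduced pair $(B,W)$ with*
$$B\cup W\subseteq H,\qquad J(B,W)\cap H=\emptyset.\tag{2.4}$$
*It equals $(B,\bar W^\circ)$, where $(B,\bar W)$ is the pair that solves $H$.*

*Proof.* Let $(B,\bar W)$ solve $H$ and put $W=\bar W^\circ$. By Lemma 2.2, $(B,W)$ is admissible, and every $h\in H\setminus(B\cup W)$ with $y_h\prec0$ lies in $\bar W\setminus W$. For such $h$ we have $v_h\in L_h(\bar W)=L_h(W)$. This proves (2.4).

Conversely, let an admissible reduced pair $(B,W)$ satisfy (2.4), and put $\bar W=\{h\in H\setminus B:y_h\prec0\}\supseteq W$. Every $h\in\bar W\setminus W$ has $v_h\in L_h(W)$. Therefore $L_k(\bar W)=L_k(W)$ for all $k$, and $\bar W^\circ=W$. By Lemma 2.2, $(B,\bar W)$ solves $H$. Uniqueness now follows from Lemma 2.1. $\square$

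We denote this pair by $\pi(H)$, and write $E(H):=B\cup W$ and $J(H):=J(B,W)$. Thus $|E(H)|\le2r$. For weights $\omega_i>0$ we put $\omega(T):=\sum_{i\in T}\omega_i$. The main algorithm reads as follows.

**Algorithm 2.1.** *(A Newton-type method with weighted working sets)*

**Step 0. (Initialization)** Set $\omega_i:=1$ for $i\in N$. Fix a set $G\subseteq N$, which is empty unless stated otherwise.

**Step 1. (Working Set)** Choose a set by one of the following rules, and let $H$ be its union with $G$.

- *Rule R.* Draw $24r^2$ indices independently, with probabilities $\omega_i/\omega(N)$.
- *Rule D.* Use Lemma 3.4 to compute a set that meets every set $J(B,W)$ of weight greater than $\omega(N)/(6r)$.

**Step 2. (Nonsmooth Newton Steps)** Find $(B,W)=\pi(H)$ by testing the Newton points of the reduced pairs contained in $H$. Compute $J:=J(B,W)$.

**Step 3. (Termination Criterion)** If $J=\emptyset$, stop with
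$$x_B:=-M_{BB}^{-1}q_B,\qquad x_{N\setminus B}:=0,\qquad y:=Mx+q.\tag{2.5}$$

**Step 4. (Weight Update)** If $\omega(J)\le\omega(N)/(6r)$, double $\omega_i$ for all $i\in J$. Go to Step 1.

**Remark 2.1.** (i) Step 2 is well defined by Lemma 2.3. It examines at most $(|H|+1)^{2r}$ pairs, and every Newton system has order at most $r$.

(ii) This is a different algorithm from that of [11]. Global convergence comes from the weights, and there is no smoothing step.

For sufficient matrices, Step 2 can be done faster. In Lemma 3.7 we reduce it to a problem $\mathrm{LCP}(A,b)$ of order $s$, with integer data and $\operatorname{rank}A\le r$, that has the following properties.

**(A1)** $z\circ Az\le0$ implies $Az=0$, and $z\circ A^Tz\le0$ implies $A^Tz=0$.

**(A2)** For every $x$, the rows of $A$ indexed by $\{i:(Ax+b)_i=0\}$ are linearly independent.

Let $Z,C\subseteq\{1,\dots,s\}$ be disjoint, and let $f\in\mathbb R^s$ vanish on $Z\cup C$. With $y=Ax+b$, consider the problem
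$$Q(Z,C,f):\qquad y_Z=0,\qquad \min\{x_C,y_C\}=0,\qquad x_j=f_j\quad(j\notin Z\cup C).$$
We call $(Z,C)$ *consistent* if some $x\in\mathbb R^s$, of arbitrary signs, gives $y_Z=0$ and $y_C\ge0$.

**Lemma 2.4.** *Suppose that (A1) and (A2) hold and that $(Z,C)$ is consistent. Then $Q(Z,C,f)$ has a unique solution, which is continuous and piecewise affine in $f$. For $T=\{i\in Z\cup C:y_i=0\}$, the matrix $A_{TT}$ is nonsingular and*
$$x_T=-A_{TT}^{-1}(b+Af)_T,\qquad x_{C\setminus T}=0.\tag{2.6}$$

*Proof.* If the rows of $A$ indexed by a set $T$ are independent, then $A_{TT}$ is nonsingular. To see this, let $z$ be supported on $T$ with $(A^Tz)_T=0$. Then $z\circ A^Tz=0$, so $A^Tz=0$ and $z=0$. By (A2), this shows that $A_{ZZ}$ is nonsingular and that every solution satisfies (2.6).

Suppose that no $x$ satisfies $y_Z=0$, $y_C\ge0$, $x_C\ge0$ and $x_j=f_j$ for $j\notin Z\cup C$. Farkas' lemma gives $z$ supported on $Z\cup C$ with
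$$z_C\ge0,\qquad (A^Tz)_Z=0,\qquad (A^Tz)_C\le0,\qquad z^T(Af+b)<0.$$
By (A1), $A^Tz=0$. Hence $z^T(Ax+b)<0$ for every $x$, which contradicts consistency.

Eliminating $x_Z$ therefore leaves a feasible LCP with matrix $\tilde A=A_{CC}-A_{CZ}A_{ZZ}^{-1}A_{ZC}$. Any $z_C$ extends to a vector $z$ supported on $Z\cup C$ with $(A^Tz)_Z=0$, and then $(A^Tz)_C=\tilde A^Tz_C$. So $\tilde A$ is row sufficient by (A1), and a solution exists by (F2).

The difference $z$ of two solutions satisfies $z\circ Az\le0$. They therefore have the same $y$, and they coincide by (2.6). Finally, each of the finitely many affine formulas (2.6) gives the solution on a closed polyhedron of vectors $f$, and these polyhedra cover all $f$. $\square$

Let $\Theta\ge2$ be a power of two, obtained from Hadamard's inequality, that bounds the absolute values of all minors of $A$.

**Algorithm 2.2.** *(A recursive method for $Q(Z,C,f)$, with $(Z,C)$ consistent and $f$ dyadic)*

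Every problem $Q$ named below is solved by a recursive call.

**Step 0. (Newton Step)** If $C=\emptyset$, return the point given by (2.6) with $T=Z$.

**Step 1. (Random Deletion)** Choose $i\in C$ uniformly, put $C':=C\setminus\{i\}$, and solve $Q(Z,C',f)$. If $y_i\ge0$, return this solution. Otherwise set $K:=\{j\in C':x_j>0\}$.

**Step 2. (Direct Call)** If $|K|<m:=\lceil\sqrt r\,\rceil$, return the solution of $Q(Z\cup\{i\},C',f)$.

**Step 3. (Bisection)** Let $(x^K(t),y^K(t))$ be the solution of $Q(Z\cup K,\,C'\setminus K,\,f+te_i)$. Call $t$ *good* if
$$y^K_i(t)<0\qquad\text{and}\qquad x^K_j(t)>0\quad(j\in K).$$
Let $p\ge0$ be the least integer such that $2^pf$ is integral, and let $\Lambda\ge1$ be the least power of two exceeding $\Theta(\|b\|_1+\|f\|_1)$. Bisect $[0,\Lambda]$ to obtain $[\alpha,\beta]$ with $\alpha$ good, $\beta$ not good, and $\beta-\alpha<2^{-p}\Theta^{-2}$.

**Step 4. (Release)** If $y_i^K(\beta)\ge0$, return the solution of $Q(Z\cup K\cup\{i\},\,C'\setminus K,\,f)$. Otherwise remove from $K$ all $j$ with $x_j^K(\beta)\le0$, and go to Step 2.

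## 3. Finite Termination Analysis

For general $P_0$-matrices we need only the following hypothesis, which is also made in [11].

**Assumption 3.1.** *The set $S$ is nonempty and bounded.*

We first show that the artificial bounds are inactive for the full problem. Part (i) below is a form of the known stability of $P_0$ problems with bounded solution sets [8].

**Theorem 3.2.** *Let $M$ be a $P_0$-matrix.*

(i) *Under Assumption 3.1, the pair that solves $N$ has $W=\emptyset$.*

(ii) *Suppose that $M$ is sufficient and that some $\hat x\ge0$ supported on $G$ satisfies $M\hat x+q\ge0$. Then, for every $H\supseteq G$, the pair that solves $H$ has $W=\emptyset$.*

(iii) *In either case, if Algorithm 2.1 stops, then (2.5) is an exact solution of (1.1).*

*Proof.* (i) Fix $(x^*,y^*)\in S$, and choose $\rho$ with $\|x\|<\rho$ for all $(x,y)\in S$. For $\varepsilon>0$ and $\theta\in[0,1]$, let $x(\varepsilon,\tau,\theta)$ solve
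$$\mathrm{LCP}\big(M+\varepsilon I,\ (1-\theta)(q-\varepsilon x^*)+\theta q(\tau)\big).$$
By (F1), this point is continuous in $\theta$ and equals $x^*$ at $\theta=0$. If its norm reached $\rho$ along a sequence with $\varepsilon,\tau\to0$, an accumulation point would solve (1.1) and have norm $\rho$. Hence $\|x(\varepsilon,\tau,1)\|<\rho$ for all small $\varepsilon$ and $\tau$.

Letting $\varepsilon\to0$, we obtain a solution of $\mathrm{LCP}(M,q(\tau))$ of norm at most $\rho$. When $\tau^{-1}>\rho$, it solves (2.1) for $H=N$ with no variable at its upper bound. Lemma 2.1(ii) gives the assertion.

(ii) The vector $\hat x_H$ is feasible for $\mathrm{LCP}(M_{HH},q_H(\tau))$, so this problem has a solution by (F2). Let $B$ be its support. By Lemma 2.1(i), for small $\tau$ the solution is the Newton point of $(B,\emptyset)$. The finitely many Newton points of this kind are polynomials in $\tau$, and so stay bounded as $\tau\to0$. We conclude as in (i).

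(iii) If $J(H)=\emptyset$, then $\pi(H)=\pi(N)$ by Lemma 2.3. By (i) or (ii), this pair has the form $(B,\emptyset)$ and solves $N$. Its Newton point solves $\mathrm{LCP}(M,q(\tau))$ for small $\tau$ and tends to (2.5). $\square$

The next lemma is the argument of [3, 10], which Lemma 2.3 makes available here.

**Lemma 3.3.** *Let $M$ be a $P_0$-matrix. With Rule D, Algorithm 2.1 stops after at most $6r\ln n+1$ iterations. With Rule R, the expected number of iterations is at most $12r\ln n+2$.*

*Proof.* For $H\subseteq H'$, uniqueness in Lemma 2.3 gives
$$J(H)\cap H'=\emptyset\ \text{ or }\ E(H')\subseteq H\quad\Longrightarrow\quad\pi(H)=\pi(H').\tag{3.1}$$
If $J(H)\cap E(N)=\emptyset$, then (3.1) yields $\pi(H)=\pi(H\cup E(N))=\pi(N)$, and so $J(H)=\emptyset$. Thus every doubling in Step 4 affects an index of $E(N)$. Since $|E(N)|\le2r$, after $k$ doublings we have
$$2^{k/(2r)}\le\omega(N)\le n\Big(1+\frac1{6r}\Big)^k\le ne^{k/(6r)}.$$
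As $\frac12\ln2-\frac16>\frac16$, it follows that $k\le6r\ln n$. Under Rule D, the relation $J(H)\cap H=\emptyset$ implies that every iteration either stops or doubles.

For Rule R, put $\sigma=24r^2$ and draw $h_1,\dots,h_{\sigma+1}$ independently. Let $H'$ consist of $G$ and all the draws, and let $H_l$ consist of $G$ and all draws but the $l$th. If $h_l\in J(H_l)$, then $h_l$ differs from all other draws. Moreover $h_l\in E(H')$, since otherwise (3.1) would give $J(H_l)=J(H')$, which is disjoint from $H'$. So $h_l\in J(H_l)$ for at most $2r$ values of $l$. By symmetry,
$$\mathbb E\,\frac{\omega(J(H))}{\omega(N)}\le\frac{2r}{\sigma+1}<\frac1{12r}.$$
By Markov's inequality, each iteration stops or doubles with conditional probability at least $1/2$. $\square$

For Rule D we use the following theorem from [1]. Let $\mathcal R$ be a family of subsets of a finite set $X$. Suppose that its intersections with any $k$-element subset can be listed in time $O(k^{d+1})$. Then, for fixed $d$ and $\delta>0$, one can compute deterministically, in time $O(|X|)$, a set that meets every member of $\mathcal R$ with more than $\delta|X|$ elements. The size of this set is bounded in terms of $d$ and $\delta$.

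**Lemma 3.4.** *For a given reduced pair, $J(B,W)$ can be computed in $O(r^2n)$ operations. Rule D can be carried out in $C_1(r)n$ operations and yields at most $C_1(r)$ indices, where $C_1$ depends only on $r$.*

*Proof.* At the Newton point, write $V^Tx=\sum_kt_k\tau^k$. This sum has at most $2r+1$ terms, and for $h\notin B$,
$$y_h=q_h+\tau^h+\sum_k(u_h^Tt_k)\,\tau^k.$$
Complete $\{v_j:j\in W\}$ to a basis of $\mathbb R^r$. Whether $h\in J(B,W)$ is then determined by:

- the signs of $q_h+u_h^Tt_0$ and of $u_h^Tt_k$ for $k\ne0$;
- the signs of the $r$ coordinates of $v_h$ in this basis;
- the signs of $h-j$ for $j\in B\cup W$.

This proves the first assertion. It also shows that membership depends on the signs of at most $5r+1$ affine functions at the point $(u_h,v_h,q_h,h)\in\mathbb R^{2r+2}$.

Let $X$ contain $\lceil n\omega_h/\omega(N)\rceil$ copies of each such point, so that $|X|\le2n$. Let $\mathcal R$ consist of all subsets defined by a Boolean condition on the signs of $5r+1$ affine functions. The possible sign vectors of one affine function on $k$ points correspond to the faces of an arrangement of $k$ hyperplanes in $\mathbb R^{2r+3}$. For fixed $r$, they can be listed in time polynomial in $k$ [7].

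Hence the quoted theorem applies, with $d$ depending only on $r$. Take $\delta=1/(12r)$. A set of weight greater than $\omega(N)/(6r)$ has more than $n/(6r)\ge\delta|X|$ copies, so it is met. $\square$

We turn to Algorithm 2.2. Assume (A1) and (A2), let $(Z,C)$ be consistent, and let $x^*$ solve $Q(Z,C,f)$. Put $P:=\{i\in C:x_i^*>0\}$. For $i\in P$, let $(x^i(t),y^i(t))$ solve $Q(Z,C\setminus\{i\},f+te_i)$. Then $x^i(x_i^*)=x^*$, and
$$y^i_i(t)<0\quad(0\le t<x_i^*),\qquad\qquad y^i_i(t)\ge0\quad(t\ge x_i^*).\tag{3.2}$$
Indeed, if (3.2) failed at some $t\neq x_i^*$, then $z=x^i(t)-x^*$ would satisfy $z\circ Az\le0$. This would give $Az=0$, making $x^i(t)$ a second solution of $Q(Z,C,f)$.

We call $j\in P\setminus\{i\}$ *safe for $i$* if $x^i_j(t)>0$ for all $t\in[0,x_i^*]$.

**Lemma 3.5.** *Of any two distinct indices in $P$, at least one is safe for the other. Consequently, fewer than $2m$ indices $i\in P$ have fewer than $m$ safe indices.*

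*Proof.* Suppose that neither of $i,j$ is safe for the other. Let $t$ be the largest zero of $x^i_j$ in $[0,x_i^*]$, and put $(x',y')=(x^i(t),y^i(t))$. Then $t<x_i^*$, and $y^i_j$ vanishes on $(t,x_i^*]$. By continuity and (3.2),
$$x'_j=y'_j=0,\qquad x_i'\ge0,\qquad y'_i<0.$$
Exchanging $i$ and $j$ gives a point $(x'',y'')$ with
$$x''_i=y''_i=0,\qquad x_j''\ge0,\qquad y''_j<0.$$
For $z=x'-x''$, the $i$th and $j$th components of $z\circ Az$ are $x_i'y_i'\le0$ and $x_j''y_j''\le0$. The other components in $C$ are nonpositive by complementarity, and those outside $C$ vanish. By (A1), $Az=0$. This contradicts $(Az)_i=y_i'<0$.

If $k$ indices each have at most $m-1$ safe indices, counting pairs gives $k(k-1)/2\le k(m-1)$. Hence $k\le2m-1$. $\square$

**Lemma 3.6.** *Suppose that (A1) and (A2) hold and that $Ax+b\ge0$ for some $x$. Let $\lambda$ be the total bit length of $(A,b)$. Started at $Q(\emptyset,\{1,\dots,s\},0)$, Algorithm 2.2 solves $\mathrm{LCP}(A,b)$ with an expected number of $(2rs\lambda)^{O(\sqrt r)}$ bit operations.*

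*Proof.* We first prove correctness, by induction on $|C|$. If $i\notin P$, Step 1 returns $x^*$. Let $i\in P$. By (3.2), the algorithm continues to Step 2. The problem named there is consistent and has the solution $x^*$.

The problems in Step 3 are consistent and $x^K(0)=x^i(0)$, because $K$ is contained in the support of $x^i(0)$. So $0$ is good. By uniqueness,
$$x_j^K(t)\ge0\ \ (j\in K)\quad\Longrightarrow\quad x^K(t)=x^i(t).\tag{3.3}$$
Cramer's rule in (2.6) gives $x_i^*<\Lambda$. By (3.2) and (3.3), $\Lambda$ is not good, so the bisection is well defined.

Consider the continuous piecewise affine functions $-y_i^K$ and $x_j^K$, $j\in K$. All are positive at $\alpha$. If one of them vanishes in $(\alpha,\beta]$, its first zero there is the root of a nonconstant affine piece. By (2.6) and Cramer's rule, this root has the form $a/(2^pD)$, where $a$ is an integer and $D$ is a nonzero minor of $A$. Distinct numbers of this form differ by at least $2^{-p}\Theta^{-2}$. All these first zeros therefore coincide, say at $\bar t$.

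It follows that all the functions are nonnegative at $\bar t$, and that those which are nonpositive at $\beta$ vanish at $\bar t$. By (3.3), $x^K(\bar t)=x^i(\bar t)$. If $y_i^K(\bar t)=0$, this point is $x^*$. Otherwise $\bar t<x_i^*$ by (3.2). There are now two cases.

- If $y_i^K(\beta)\ge0$, then $x^K(\bar t)=x^*$. The problem in Step 4 is consistent and has the solution $x^*$.
- Otherwise $K$ shrinks. Each removed index $j$ has $x^i_j(\bar t)=0$ with $\bar t\le x_i^*$, so it is not safe for $i$.

This proves correctness. It also shows that every index that is safe for $i$ belongs to $K$ throughout the call.

Next we bound the size of the numbers. Consistency and (A2) give $|Z|+|K|\le r$. Along a branch of the recursion, $f$ changes only when $Z$ grows, hence at most $r$ times. Each change increases $p$ and $\log(1+\|b\|_1+\|f\|_1)$ by $O(\log\Theta)$. So all bit lengths, and the length of every bisection, are polynomial in $r,s,\lambda$. Step 3 is entered at most $r$ times in one call. Consequently, Steps 3 and 4 together make at most $\nu$ recursive calls, where $\nu$ is polynomial in $r,s,\lambda$. Each of these calls enlarges $Z$ by at least $m$ indices.

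Let $\Psi(k,d)$ be the largest expected number of executions of Step 0, over the calls that can occur with $|C|\le k$ and $r-|Z|\le d$. Put $\Psi(k,d)=0$ for $d<0$. If $|C|=k$, Lemma 3.5 shows that the call in Step 2 is made with probability at most $2m/k$. Thus $\Psi(0,d)\le1$ and
$$\Psi(k,d)\le\Big(1+\frac{2m}k\Big)\Psi(k-1,d)+\nu\,\Psi(k-1,d-m).$$
Since $k^{2m}(1+2m/k)\le(k+1)^{2m}$, induction on $k$ gives
$$\Psi(k,d)\le(k+1)^{2m}(\nu k+1)^{\lfloor d/m\rfloor}.$$
Take $k=s$ and $d=r$. The recursion has depth at most $s$, and each call does polynomial work of its own. The bound follows. $\square$

**Lemma 3.7.** *Under the hypotheses of Theorem 3.2(ii), let $M$ and $q$ have integer entries of at most $\ell$ bits. For $H\supseteq G$ with $|H|=s$, the pair $\pi(H)$ can be found with an expected number of $(2rs\ell)^{O(\sqrt r)}$ bit operations.*

*Proof.* By Theorem 3.2(ii), $\pi(H)=(B,\emptyset)$, and this pair solves $H$. Renumber $H$ as $1,\dots,s$ in increasing order. This preserves the signs of the test functions indexed by $H$, since they depend only on the order of the exponents. Write $\bar M=M_{HH}$.

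The minors of $(\bar M,q_H)$ have bit length $\mathrm{poly}(s,\ell)$. We can therefore fix $\tau=2^{-\mathrm{poly}(s,\ell)}$, without knowing $B$, so that $b:=q_H(\tau)$ has two properties.

- The Newton point of $(B,\emptyset)$ satisfies $x_B>0$ and $y_{H\setminus B}>0$.
- We have $z^Tb\ne0$ for every nonzero integer vector $z$ whose entries are bounded in absolute value by the largest absolute minor of $\bar M$.

Now take the Yosida approximation
$$A:=\bar M(I+\varepsilon\bar M)^{-1},\qquad\varepsilon>0.$$
It has the same range as $\bar M$. Thus $\operatorname{rank}A\le r$, and $Ax+b\ge0$ for some $x$.

To verify (A1), let $z\circ Az\le0$ and put $w=(I+\varepsilon\bar M)^{-1}z$. Then $Az=\bar Mw$ and
$$w_i(\bar Mw)_i+\varepsilon(\bar Mw)_i^2\le0\qquad\text{for all }i.$$
Column sufficiency gives $w\circ\bar Mw=0$, and hence $\bar Mw=0$. Row sufficiency gives the same conclusion for $A^T$.

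To verify (A2), suppose that $(Ax+b)_T=0$ and that the rows of $A$ indexed by $T$ are dependent. The matrices $A$ and $\bar M$ have the same left null space. By Cramer's rule, it contains a nonzero vector $z$ supported on $T$ whose nonzero entries are, up to sign, minors of $\bar M$. Then $z^Tb=z^T(Ax+b)=0$, contrary to the choice of $\tau$.

The conditions $\det\bar M_{BB}\ne0$, $x_B>0$ and $y_{H\setminus B}>0$ are sign conditions on nonzero minors of $(\bar M,b)$. These minors are at least $2^{-\mathrm{poly}(s,\ell)}$ in absolute value. Moreover, $\|A-\bar M\|\le2\varepsilon\|\bar M\|^2$ when $\varepsilon\|\bar M\|\le1/2$. So, for a suitable $\varepsilon=2^{-\mathrm{poly}(s,\ell)}$, the same conditions hold for $(A,b)$, and the unique solution of $\mathrm{LCP}(A,b)$ has support $B$. Multiply $(A,b)$ by a common denominator and apply Lemma 3.6. $\square$

These lemmas combine to give the main result.

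**Theorem 3.8.** *Let $M$ be a $P_0$-matrix, and let $r=\max\{1,\operatorname{rank}M\}$. In (i) and (ii), suppose that the factorization $M=UV^T$ is given.*

(i) *Under Assumption 3.1, Algorithm 2.1 with Rule D stops at an exact solution of (1.1) after at most $6r\ln n+1$ iterations. It uses at most $C(r)\,n\log n$ arithmetic operations and comparisons, where $C$ depends only on $r$.*

(ii) *Under Assumption 3.1, Algorithm 2.1 with Rule R stops with probability one, and its output is an exact solution of (1.1). The expected number of arithmetic operations and comparisons is*
$$O(r^3n\log n)+(2r)^{O(r)}\log n.$$

(iii) *Suppose that $M$ is sufficient, that $M$ and $q$ have integer entries of at most $\ell$ bits, and that $S$ is nonempty, possibly unbounded. With a suitable $G$, Rule R, and Step 2 carried out as in Lemma 3.7, Algorithm 2.1 finds an exact solution of (1.1). The expected number of bit operations, including the computation of $G$, is*
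$$\mathrm{poly}(n,\ell)+(2r\ell)^{O(\sqrt r)}\log n.$$

*Proof.* In (i) and (ii), exactness follows from Theorem 3.2, and the number of iterations from Lemma 3.3. Step 2 tests at most $(|H|+1)^{2r}$ pairs, each at a cost polynomial in $|H|$ and $r$, and then computes $J$ in $O(r^2n)$ operations. Under Rule D, Lemma 3.4 bounds both $|H|$ and the cost of Step 1. Under Rule R, $|H|\le24r^2$. This proves (i) and (ii).

For (iii), linear programming gives, in polynomial time, a vector $\hat x\ge0$ with $M\hat x+q\ge0$. Carathéodory's reduction, which keeps $V^T\hat x$ fixed, makes its support $G$ have at most $r$ elements. Then every working set satisfies $|H|\le24r^2+r$. The assertion follows from Theorem 3.2 and Lemmas 3.3, 3.4 and 3.7. $\square$

**Remark 3.1.** Part (i) gives finite termination without the nonsingularity hypothesis of [11, Theorem 3.6]. The bounds in (i) and (ii) are of interest when $r$ is small compared with $n$. For $r$ close to $n$ they are no better than enumeration. The subexponential dependence on $r$ is proved only for sufficient matrices, and we do not know whether it extends to all $P_0$-matrices under Assumption 3.1.

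## 4. Examples

We give two analytic examples. No numerical experiments are reported.

**Example 4.1.** Let $n\ge3$ and
$$y_1=1-\sum_{j\ge2}x_j,\qquad y_j=x_1-1\quad(j\ge2).$$
The matrix is skew-symmetric of rank two. The solutions are the points with $x\ge0$, $x_1=1$ and $\sum_{j\ge2}x_j=1$. Assumption 3.1 holds, but no solution is isolated, so the theorem of [11] does not apply.

Let $H\subseteq\{2,\dots,n\}$ be nonempty and put $j=\max H$. The principal LCP on $H$ is infeasible, and in (2.1) every variable of $H$ is at its upper bound. The reduced pair is nevertheless only $(\emptyset,\{j\})$. It detects the missing index $1$, because $y_1=1+\tau-\tau^{-j}\prec0$.

For $H\cup\{1\}$ the pair is $(\{1,j\},\emptyset)$, and $y_h=\tau^h-\tau^j$ for $h\ge2$. Its violated indices are those with $h>j$. Thus the algorithm ends at $x=e_1+e_n$.

**Example 4.2.** The $P_0$-LCP is NP-complete in general [13]. The following construction gives a hard family of small rank. Given positive integers $\gamma_0,\gamma_1,\dots,\gamma_p$ and $k$, one asks whether $k$ of the numbers $\gamma_1,\dots,\gamma_p$, with distinct indices, sum to $\gamma_0$. This problem is W[1]-hard with parameter $k$ [5].

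We introduce three groups of variables, where $1\le l\le k$ and $1\le j\le p$.

1. The variables $a_l$ and $b_l$ have $y$-components equal to zero.
2. The variable $\xi_{lj}$ has the $y$-component $b_l-2ja_l+j^2$.
3. There is one variable for each inequality in (4.1), an equation counting as two inequalities. Its $y$-component is the slack of that inequality, and its column of $M$ is zero.

The conditions are
$$\sum_j\xi_{lj}=1,\quad\sum_jj\,\xi_{lj}=a_l,\quad\sum_jj^2\xi_{lj}=b_l,\quad a_{l+1}\ge a_l+1\ \ (l<k),\quad\sum_{l,j}\gamma_j\xi_{lj}=\gamma_0.\tag{4.1}$$
The matrix $M$ is strictly lower triangular, hence a $P_0$-matrix, and its rank is at most $5k+1$.

In any solution of the LCP, (4.1) holds, and complementarity gives
$$0=\sum_j\xi_{lj}\,(b_l-2ja_l+j^2)=2(b_l-a_l^2).$$
Thus each probability vector $(\xi_{lj})_j$ has variance zero and selects a single index $j_l=a_l$. These indices are distinct and give the required sum. Conversely, suitable indices $j_1<\dots<j_k$ yield a solution with $a_l=j_l$, $b_l=j_l^2$, $\xi_{lj_l}=1$ and all other variables zero.

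Suppose that a deterministic algorithm solved every solvable $P_0$-LCP in time $C(r)$ times a polynomial in the input length, with $C$ computable. Running it for that long and checking its output would decide the problem above, and would imply FPT = W[1]. Unless this collapse occurs, boundedness in Assumption 3.1 cannot be dropped from a bound of the type in Theorem 3.8(i).
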